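# A square-root barrier for averaging schemes with prescribed weights for one-parameter nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schemes which follow $k$ orbits of a nonexpansive semigroup for a total time $T\ge1$. Each new starting point, and the output, is formed from the earlier orbits with arbitrary real weights fixed in advance. For every such scheme we construct a semigroup on $\ell^2$, with a common fixed point within distance $1$ of the start, for which the output $z$ satisfies
$$\|G(1)z-z\|\ge \frac{18^{-k}}{2(k+2)\sqrt T}.$$
Thus no bounded number of restarts improves the exponent $1/2$ given by a single ergodic mean. For each $\beta\in(1/2,1)$, the number of orbits these schemes need to guarantee the residual $T^{-\beta}$ is of exact order $\log T$. The barrier is specific to prescribed weights: if one may choose at random among $N\le\sqrt T$ schemes with two orbits, the optimal order is $(NT)^{-1/2}$. As an application, we bound from below the worst-case residual of the regularized gradient-projection algorithm of Okeke and Mewomo.

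**Mathematics subject classification:** 47H09; 47H20; 47J25; 65Y20.

**Keywords and phrases:** Nonexpansive semigroup; ergodic mean; viscosity method; restart; lower bound; Hilbert space.

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A family $\mathcal T=\{G(t):t\ge0\}$ of self-mappings of $H$ is a *nonexpansive semigroup* if

(1) $G(0)=I$ and $G(s+t)=G(s)G(t)$ for $s,t\ge0$;

(2) $\|G(t)x-G(t)y\|\le\|x-y\|$ for $x,y\in H$ and $t\ge0$;

(3) every orbit $t\mapsto G(t)x$ is continuous.

We write $F(\mathcal T)$ for the set of common fixed points, and call $\|G(1)z-z\|$ the *residual* of $z$. We call $\mathcal T$ *normalized* if $F(\mathcal T)$ meets the closed unit ball. The ergodic means are
$$A_\tau x=\frac1\tau\int_0^\tau G(u)x\,du,\qquad \tau>0 .$$

In 1976, Baillon and Brezis [2] proved that $A_\tau x$ converges weakly to a point of $F(\mathcal T)$ when this set is nonempty. In 1997, Shimizu and Takahashi [16] showed that the means are approximate fixed points, uniformly on bounded invariant sets. The underlying computation gives a residual of order $\tau^{-1/2}$; see [3, 8] for its discrete form and Lemma 2 below.

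Many algorithms apply a mean repeatedly, restarting the semigroup at each step. In 2018, extending a scheme of Shehu [15], Okeke and Mewomo [13] considered
$$
\begin{cases}
F(u_n,y)+\langle\psi x_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\alpha_ntf(x_n)+(I-\alpha_n\mu S)P_C\big(I-\gamma(\nabla g+\lambda_nI)\big)u_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)A_{t_n}y_n .
\end{cases}\tag{1}
$$
Here $(F,\psi)$ defines a generalized equilibrium problem on a closed convex set $C$, $g$ is convex, $f$ is a contraction and $S$ is strongly monotone and Lipschitzian. Their analysis of the semigroup rests on the Shimizu–Takahashi lemma.

For a single mapping, Lieder [12] obtained the following rate for the iteration of Halpern [10].

**Theorem 1.** [12] *Let $U:H\to H$ be nonexpansive with a fixed point $x^*$, and let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Ux_n$. Then $\|Ux_n-x_n\|\le 2\|x_0-x^*\|/(n+1)$.*

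Park and Ryu [14] proved that no deterministic method improves on this rate in high dimension. Lower bounds of the same order hold for general Mann iterations in normed spaces [5] and for methods using derivatives [11]. With $U=G(1)$, Theorem 1 gives a residual $O(1/T)$ in time $T$, but it uses about $T$ orbits. One mean uses one orbit and gives $O(T^{-1/2})$. The lower bounds just cited do not say whether a few well-chosen steps of (1), or of a scheme with better weights, could close this gap.

To treat all such schemes together, we use the following analogue of the fixed-coefficient methods of [1, 6].

**Definition 1.** A *prescribed scheme with $k$ orbits and time $T$* consists of lengths $t_1,\dots,t_k>0$ with $\sum_i t_i\le T$, and finite signed Borel measures $m_{ij}$ on $[0,t_i]$ for $1\le i<j\le k+1$. These do not depend on the semigroup. The scheme generates
$$y_1=0,\qquad y_j=\sum_{i<j}\int G(u)y_i\,dm_{ij}(u),\quad 2\le j\le k+1,\tag{2}$$
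and its output is $z=y_{k+1}$.

The weights may have any sign and size, so anchoring, Tikhonov terms, inertia and extrapolation are all allowed. Let $\mathcal E(k,T)$ be the infimum, over prescribed schemes with at most $k$ orbits and time $T$, of the supremum of the residual over normalized semigroups on $\ell^2$.

In this paper we prove that, for $k\ge1$, $T\ge1$ and $0<\delta<1/2$,
$$\frac{18^{-k}}{2(k+2)\sqrt T}\ \le\ \mathcal E(k,T)\ \le\ K\max\Big\{\frac{\theta^k}{\sqrt T},\ \frac1{T^{1-\delta}}\Big\},$$
where $K$ and $\theta<1$ depend only on $\delta$. The lower bound is the main result, and to our knowledge it is new. It cannot come from affine examples, for which one mean already has residual at most $2/T$. Nor does it extend to randomly chosen weights (Theorem 4).

Our examples are trees of delay equations, adapted to the given weights. The first orbit carries a jump. Roughly speaking, a restart which smooths out the jumps of the earlier orbits must land away from those orbits, and a nonlinear term can then create a new jump. A minimax argument shows that only a constant factor is lost per orbit.

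## 2 Preliminaries

**Lemma 1.** [7] *Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, let $\mathcal F$ be a family of continuous affine functions on $\mathcal K$, and let $c\in\mathbb R$. Suppose that every convex combination of members of $\mathcal F$ is at most $c$ at some point of $\mathcal K$. Then there is a point of $\mathcal K$ at which all members of $\mathcal F$ are at most $c$.*

For a nonexpansive semigroup put $\omega(x,\tau)=\sup_{0\le u\le\tau}\|G(u)x-x\|$. If the semigroup is normalized, then $\omega(0,\tau)\le2$. Put also
$$V_\tau(x)=\frac1\tau\int_0^\tau\|G(u)x-A_\tau x\|^2du=\frac1{\tau^2}\int_0^\tau\!\!\int_0^{\tau-\sigma}\|G(u+\sigma)x-G(u)x\|^2du\,d\sigma .\tag{3}$$
For every $w\in H$,
$$\frac1\tau\int_0^\tau\|w-G(u)x\|^2du=\|w-A_\tau x\|^2+V_\tau(x).\tag{4}$$
The next two lemmas are needed only for the upper bounds. The first is the standard computation of [3, 16].

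**Lemma 2.** *For $x\in H$, $\tau>0$ and $h\ge0$:*

*(i) $\|G(h)A_\tau x-A_\tau G(h)x\|^2\le V_\tau(x)-V_\tau(G(h)x)$;*

*(ii) $\|A_\tau G(h)x-A_\tau x\|\le\frac h\tau\|G(\tau)x-x\|$;*

*(iii) $\|G(h)A_\tau x-A_\tau x\|\le2\omega(x,\tau)\sqrt{h/\tau}$ if $h\le\tau$.*

*Proof.* Let $w=G(h)A_\tau x$. By nonexpansiveness,
$$\frac1\tau\int_h^{\tau+h}\|w-G(u)x\|^2du\le V_\tau(x).\tag{5}$$
Applying (4) at $G(h)x$ gives (i). The difference in (ii) equals $\frac1\tau\int_0^h(G(u+\tau)x-G(u)x)\,du$, which gives (ii). Finally, (4) and (5) imply
$$\|w-A_\tau x\|^2\le\frac1\tau\int_0^h\|w-G(u)x\|^2du.$$
For $u\le h\le\tau$ we have $\|w-G(u)x\|\le\|A_\tau x-x\|+\|G(h-u)x-x\|\le2\omega(x,\tau)$, and (iii) follows. □

**Lemma 3.** *For $x\in H$ and $\tau>0$ we have $\omega(x,\tau)\le16\|A_\tau x-x\|$.*

*Proof.* Put $m(u)=\|G(u)x-x\|$ and $r=\|A_\tau x-x\|$. By (3), $V_\tau(x)\le\tau^{-2}\int_0^\tau(\tau-u)m(u)^2du$. Hence (4) with $w=x$ gives $\int_0^\tau u\,m(u)^2du\le\tau^2r^2$. So the mean of $m$ over any subinterval of $[\tau/4,\tau]$ of length $\tau/4$ is at most $4r$.

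For $u\le\tau/2$, average the inequality $m(u)\le m(v)+m(u+v)$ over $v\in[\tau/4,\tau/2]$. This gives $m(u)\le8r$. Now use $m(2u)\le2m(u)$. □

## 3 Main Results

We first describe the semigroups that will serve as examples. For $\ell\ge0$ let
$$H_\ell=L^2\big((0,\infty),\min\{1,e^{\ell-s}\}\,ds\big),\qquad |x|_\ell^2=\int_0^\infty e^{-s}x(\ell+s)^2ds\le\|x\|_{H_\ell}^2 .$$
A *network* is a finite rooted tree in which each vertex $\iota$ carries a delay $\ell_\iota\ge0$, a mass $p_\iota>0$ and a function $\Phi_\iota$. The root has mass $1$. At a leaf, $\Phi_\iota$ is the constant $1$. At any other vertex, the masses of the children $\kappa$ add up to $p_\iota$, and $\Phi_\iota:\prod_\kappa H_{\ell_\kappa}\to[0,1]$ satisfies
$$p_\iota|\Phi_\iota(x)-\Phi_\iota(x')|^2\le\sum_\kappa p_\kappa|x_\kappa-x'_\kappa|_{\ell_\kappa}^2 .\tag{6}$$

Let $H=\bigoplus_\iota H_{\ell_\iota}$, with $\|x\|^2=\sum_\iota p_\iota\|x_\iota\|^2$. This space is isometric to $\ell^2$. Given $x\in H$, define functions $X_\iota$ on $\mathbb R$, starting from the leaves, by
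$$X_\iota(t)=x_\iota(-t)\quad(t<0),\qquad X_\iota(t)=\Phi_\iota\big((X_\kappa(t-\cdot))_\kappa\big)\quad(t\ge0).\tag{7}$$
Set $(G(t)x)_\iota=X_\iota(t-\cdot)$. The squared norm of $H$ is a Lyapunov–Krasovskii functional of the kind familiar from delay equations [9].

**Lemma 4.** *Every network defines a nonexpansive semigroup on $H$. If the tree has at most $n$ levels and all delays are at most $L$, there is a common fixed point $x^*$ with $\|x^*\|^2\le n(L+1)$.*

*Proof.* Let $Z$ be locally square integrable on $\mathbb R$, with $Z(-\cdot)\in H_\ell$. The weight of $H_\ell$ equals $1$ at $0$ and has derivative $-e^{\ell-s}\mathbf 1_{s>\ell}$. Fubini's theorem therefore gives, for $t\ge0$,
$$\|Z(t-\cdot)\|_{H_\ell}^2-\|Z(-\cdot)\|_{H_\ell}^2=\int_0^t\big(Z(u)^2-|Z(u-\cdot)|_\ell^2\big)du .\tag{8}$$
The map $t\mapsto Z(t-\cdot)\in H_\ell$ is continuous when $Z$ is continuous with compact support. By (8) and density, it is continuous in general.

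It follows, by induction from the leaves, that (7) is well defined and the orbits are continuous. The semigroup law holds because the rule (7) is autonomous.

Apply (8) to the difference of two solutions at each vertex, multiply by $p_\iota$ and add. Each vertex is a child of at most one vertex, so the resulting integrand is nonpositive by (6). Thus $G(t)$ is nonexpansive.

The constant functions defined from the leaves by $x^*_\iota=\Phi_\iota((x^*_\kappa)_\kappa)\in[0,1]$ form a common fixed point. The masses on each level add up to at most $1$, so $\|x^*\|^2\le\sum_\iota p_\iota(\ell_\iota+1)\le n(L+1)$. □

Now fix a prescribed scheme with $k$ orbits and time $T\ge1$, and put
$$L=T+k,\qquad B_j=\sum_{i=j}^k(t_i+1)\quad(1\le j\le k),\qquad B_{k+1}=0 .$$
A *node* is a pair $a=(j,t)$ with $1\le j\le k+1$ and $t\in\mathbb R$. We write $a+v=(j,t+v)$, and we write $a\ge0$ if $t\ge0$.

A *signal* is a Borel function $\varphi$ on the nodes such that $\varphi(a)\in[0,1]$ for $a\ge0$ and
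$$\varphi(j,t)=\sum_{i<j}\int\varphi(i,t+u)\,dm_{ij}(u)\qquad\text{for } t<0.\tag{9}$$
Any $[0,1]$-valued Borel function on the nodes $a\ge0$ extends uniquely to a signal. By induction on $j$, every signal is bounded and
$$\varphi(j,t)=0\qquad\text{for } t<-(t_1+\dots+t_{j-1}).\tag{10}$$

Each signal defines a continuous pseudometric on the nodes,
$$d_\varphi(a,b)=\int_0^\infty e^{-s}\min\{1,|\varphi(a-s)-\varphi(b-s)|\}\,ds .$$
Splitting the integral shows that, for $v\ge0$,
$$d_\varphi(a+v,b+v)=e^{-v}d_\varphi(a,b)+\int_0^ve^{\sigma-v}\min\{1,|\varphi(a+\sigma)-\varphi(b+\sigma)|\}\,d\sigma .\tag{11}$$

We define classes of signals $\mathcal S_1\subset\mathcal S_2\subset\cdots$. The only member of $\mathcal S_1$ is the signal $\varphi_0$ with $\varphi_0(a)=1$ for all $a\ge0$. The class $\mathcal S_{n+1}$ consists of $\mathcal S_n$ and all signals $\chi$ given by
$$\chi(a)=\min_{b\in D}\sum_r\nu_r\,d_{\varphi_r}(a-\ell_r,b-\ell_r),\qquad a\ge0 .\tag{12}$$
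Here the sum is finite, $\nu_r>0$, $\sum_r\nu_r=1$, $\varphi_r\in\mathcal S_n$, $\ell_r\in[0,L]$, and $D$ is a nonempty compact set of nodes $b\ge0$.

**Lemma 5.** *Let $\varphi\in\mathcal S_n$ and $\ell\in[0,L]$. There is a network with at most $n$ levels, all delays at most $L$, and root delay $\ell$, for which the points (2) satisfy*
$$(G(t)y_j)_{\rm root}=\varphi(j,t-\cdot),\qquad t\ge0,\quad 1\le j\le k+1 .$$

*Proof.* We use induction on $n$. For $\varphi_0$ take a single vertex.

For a signal of the form (12), take the networks associated with the pairs $(\varphi_r,\ell_r)$, and multiply their masses by $\nu_r$. Attach their roots to a new root with delay $\ell$ and function
$$\Phi(x)=\inf_{b\in D}\sum_r\nu_r\int_0^\infty e^{-s}\min\{1,|x_r(\ell_r+s)-\varphi_r(b-\ell_r-s)|\}\,ds .$$
Then $|\Phi(x)-\Phi(x')|\le\sum_r\nu_r|x_r-x_r'|_{\ell_r}$, and (6) follows by convexity. Each subtree evolves on its own, and (2) acts componentwise. So the $r$-th child still carries $\varphi_r$.

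In both cases, along the orbit of $y_j$ we have $X_{\rm root}(t)=\varphi(j,t)$ for $t\ge0$. The same equality for almost every $t<0$ follows by induction on $j$ from (2), (9) and Fubini's theorem. □

The next lemma says that closeness on average in the past persists in the future, with no loss.

**Lemma 6.** *Let $\pi$ be a finite positive Borel measure on pairs of nodes $a,b\ge0$. If*
$$\int d_\varphi(a+v,b+v)\,d\pi(a,b)\le\varepsilon$$
*for all $\varphi\in\mathcal S_n$ and all $v\le0$, then the same holds for all $\varphi\in\mathcal S_n$ and all $v\in\mathbb R$.*

*Proof.* We use induction on $n$. For $\sigma\ge0$ we claim that
$$\int|\varphi(a+\sigma)-\varphi(b+\sigma)|\,d\pi\le\varepsilon.$$
For $\varphi_0$ the integral is zero. For a signal of the form (12), the triangle inequality bounds the integrand by $\sum_r\nu_rd_{\varphi_r}(a+\sigma-\ell_r,b+\sigma-\ell_r)$, and the induction hypothesis applies.

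For $v>0$, (11) now gives the bound $e^{-v}\varepsilon+(1-e^{-v})\varepsilon=\varepsilon$. □

For jointly distributed random nodes $a,b$ put
$$\rho_n(a,b)=\sup_{\varphi\in\mathcal S_n,\ v\in\mathbb R}\mathbb E\,d_\varphi(a+v,b+v).$$
This quantity depends only on the joint law, satisfies the triangle inequality, and is nondecreasing in $n$. It is invariant under a common constant shift. If $\zeta$ is a real random variable independent of $(a,b)$, then
$$\rho_n(a+\zeta,b+\zeta)\le\rho_n(a,b).\tag{13}$$

**Lemma 7.** *Let $1\le j\le k+1$, and let $\xi,\eta$ be independent real random variables with $\xi\le-1$ and $0\le\eta\le B_j$. Then*
$$\rho_j\big((j,\xi),(j,\eta)\big)>\tfrac12\,18^{1-j}.$$

*Proof.* Denote the left side by $\varepsilon$. For $j=1$ we have $\varphi_0(1,t)=\mathbf 1_{t\ge0}$, so (11) with $v=1$ gives $\varepsilon\ge1-1/e>1/2$. Let $j\ge2$, and assume the lemma for smaller indices. Write $\rho=\rho_{j-1}$.

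*Step 1. Each function (12) finds the node $(j,\eta)$, slightly shifted, close to the earlier orbits.* Let
$$D=\{(i,u):i<j,\ 0\le u\le t_i\},$$
and let $\chi\in\mathcal S_j$ be any signal (12) with this set $D$ and with $\varphi_r\in\mathcal S_{j-1}$. Then $\chi$ vanishes on $D$. By (9) and induction on $i$, we have $\chi(i,t)=0$ for all $i<j$ and $t\le t_i$. Hence $\chi(j,t)=0$ for $t<0$.

Let $\sigma$ be uniform on $[0,1]$ and independent of $(\xi,\eta)$. Since $\xi\le-1$, formula (11) with $v=1$ gives
$$\mathbb E\big[e^{\sigma}\chi(j,\eta+\sigma)\big]\le e\,\mathbb E\,d_\chi\big((j,\xi+1),(j,\eta+1)\big)\le e\varepsilon .\tag{14}$$

*Step 2. One random node is close for all signals at once.* Let $\mathcal K$ be the set of laws of triples $(\sigma,\eta,b)$ on $[0,1]\times[0,B_j]\times D$ with the given law of $(\sigma,\eta)$. It is convex and weak-$*$ compact. For $\varphi\in\mathcal S_{j-1}$ and $\ell\in[0,L]$, the expression
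$$\mathbb E\big[e^\sigma d_\varphi\big((j,\eta+\sigma-\ell),\,b-\ell\big)\big]\tag{15}$$
is a continuous affine function on $\mathcal K$.

Given a convex combination of these functions, let $b$ be the lexicographically first minimizer in the corresponding formula (12) at $a=(j,\eta+\sigma)$. This is a Borel choice, and by (14) it makes the combination at most $e\varepsilon$. By Lemma 1, there is a single law in $\mathcal K$ for which all the expressions (15) are at most $e\varepsilon$.

For $\ell>L$ the expression (15) is zero by (10). Indeed, $j\ge2$ gives $B_j+1+t_1+\dots+t_{j-1}\le L$, and $t_1+\dots+t_i\le L$ for $i<j$.

Apply Lemma 6 to the law of $((j,\eta+\sigma),b)$ weighted by $e^\sigma$. It shows that (15) is at most $e\varepsilon$ for every real $\ell$. By (11),
$$d_\varphi\big((j,\eta+v),\,b-\sigma+v\big)\le e^\sigma d_\varphi\big((j,\eta+\sigma+v),\,b+v\big).$$
Therefore the random node $Y=b-\sigma$ satisfies $\rho((j,\eta),Y)\le e\varepsilon$. Its values are nodes $(i,u)$ with $i<j$ and $-1\le u\le t_i$.

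Take $\xi$ independent of $(\eta,Y)$, and let $\tilde\eta$ be a copy of $\eta$ independent of all three. The triangle inequality gives
$$\rho\big((j,\xi),Y\big)\le(1+e)\varepsilon,\qquad \rho\big((j,\tilde\eta),Y\big)\le(2+e)\varepsilon .\tag{16}$$
In each of these two pairs, the nodes are independent.

*Step 3. Passage to an earlier orbit.* Let $P_i$ be the probability that $Y$ has first coordinate $i$. Fix $i$ with $P_i>0$, and let $c\in[-1,t_i]$ be a median of the second coordinate, conditional on this event.

Let $Y^-$ have the law of $Y$ conditioned on $\{i\}\times[-1,c]$. Let $Y^+$ have the law of $Y$ conditioned on $\{i\}\times[c,t_i]$. Both conditioning events have probability at least $P_i/2$.

From now on take $\xi,\eta,Y^-,Y^+$ mutually independent. By (13) and (16),
$$\rho\big(Y^-+\xi,\ (j,\eta+\xi)\big)\le\rho\big(Y^-,(j,\eta)\big)\le\frac{2(2+e)\varepsilon}{P_i},$$
$$\rho\big(Y^++\eta,\ (j,\xi+\eta)\big)\le\rho\big(Y^+,(j,\xi)\big)\le\frac{2(1+e)\varepsilon}{P_i}.$$
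The node $(j,\xi+\eta)$ occurs in both lines, and $6+4e<17$. Hence
$$\rho(Y^-+\xi,\ Y^++\eta)\le 17\varepsilon/P_i .$$

Write $Y^-+\xi-c=(i,\xi')$ and $Y^++\eta-c=(i,\eta')$. Then $\xi'$ and $\eta'$ are independent, $\xi'\le-1$, and $0\le\eta'\le t_i+1+B_j\le B_i$. Since $\rho_i\le\rho$, the induction hypothesis gives $P_i<34\cdot18^{i-1}\varepsilon$. Summing over $i<j$, we obtain $1<2\cdot18^{j-1}\varepsilon$. □

**Theorem 2.** *For every prescribed scheme with $k\ge1$ orbits and time $T\ge1$, there is a normalized nonexpansive semigroup on $\ell^2$ for which the output satisfies*
$$\|G(1)z-z\|\ge\frac{18^{-k}}{2(k+2)\sqrt T}.$$

*Proof.* Lemma 7 with $j=k+1$, $\xi=-1$ and $\eta=0$ gives, after a shift,
$$\rho_{k+1}\big((k+1,0),(k+1,1)\big)>\tfrac12\,18^{-k}.$$
By Lemma 6, applied to a point mass, there are $\varphi\in\mathcal S_{k+1}$ and $\ell\ge0$ with
$$d_\varphi\big((k+1,-\ell),(k+1,1-\ell)\big)>\tfrac12\,18^{-k}.$$
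By (10), $\ell\le T+1\le L$. Take the network of Lemma 5 for this pair $(\varphi,\ell)$. Keeping only the root component and using the Cauchy–Schwarz inequality, we get
$$\|G(1)z-z\|\ge\big|\varphi(k+1,1-\cdot)-\varphi(k+1,-\cdot)\big|_\ell>\tfrac12\,18^{-k}.$$

By Lemma 4 there is a common fixed point of norm at most
$$\sqrt{(k+1)(T+k+1)}\le R:=(k+2)\sqrt T.$$
Replace $G(t)$ by $x\mapsto R^{-1}G(t)(Rx)$. The new semigroup is normalized, and all the points (2) and the residual are divided by $R$. □

*Remark 1.* By rescaling, initial distance $R$ and lag $h\le T$ give the lower bound $18^{-k}R\sqrt{h/T}/(2(k+2))$ for $\|G(h)z-z\|$.

If the measures $m_{ij}$ are supported on integers, then (2) uses only powers of $U=G(1)$. So Theorem 2 also holds for a single nonexpansive mapping, with $k$ runs of the Picard iteration and $T$ evaluations in total.

We next show that the exponential dependence on $k$ cannot be avoided. We use Browder's approximants [4] for the mapping $A_\tau$, with decreasing windows $\tau$.

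**Lemma 8.** *Let $x\in H$ and $\tau>0$, and let $q\ge2$ be an integer. Let $x'$ be obtained from $x$ by $q^2$ applications of the mapping $y\mapsto(x+qA_\tau y)/(q+1)$. Then*
$$\omega(x',\tau)\le\frac{54}{q}\,\omega(x,q\tau).$$

*Proof.* The mapping is a contraction with constant $q/(q+1)$. Let $w$ be its fixed point, so that $A_\tau w=w+(w-x)/q$. Put $r=\|w-x\|$, $\varepsilon=\omega(x,q\tau)$ and $W(u)=\|w-G(u)x\|^2$.

We claim that $r\le3\varepsilon$. We may assume $r>\varepsilon$. For $\tau\le u\le q\tau$,
$$W(u)+\frac2q\,r(r-\varepsilon)\le\|A_\tau w-G(u)x\|^2\le\frac1\tau\int_0^\tau W(u-v)\,dv .$$
On $[0,q\tau]$ we have $(r-\varepsilon)^2\le W\le(r+\varepsilon)^2$. Integration over $u\in[\tau,q\tau]$ therefore gives
$$\frac{2(q-1)\tau}q\,r(r-\varepsilon)\le\frac1\tau\int_0^\tau\Big(\int_{\tau-v}^\tau W-\int_{q\tau-v}^{q\tau}W\Big)dv\le2\tau r\varepsilon ,$$
which proves the claim.

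Lemma 3 now yields $\omega(w,\tau)\le48\varepsilon/q$. Also $\|x'-w\|\le(1+1/q)^{-q^2}r\le3\varepsilon/q$. The result follows from $\omega(x',\tau)\le\omega(w,\tau)+2\|x'-w\|$. □

**Theorem 3.** *For each $\delta\in(0,1/2)$ there are $K>0$ and $\theta\in(0,1)$ such that*
$$\mathcal E(k,T)\le K\max\{\theta^kT^{-1/2},\,T^{-1+\delta}\}\qquad\text{for all }k\ge1,\ T\ge1 .$$

*Proof.* Fix an integer $q\ge54^{1/\delta}$. If $T<3q$, the output $0$, whose residual is at most $2$, suffices. Otherwise put $\tau_i=T/(3q^{i+1})$, and let $n\ge0$ be the largest integer with $nq^2+1\le k$ and $\tau_n\ge1$.

Starting from $z_0=0$, obtain $z_i$ from $z_{i-1}$ by Lemma 8 with $\tau=\tau_i$, for $1\le i\le n$. Output $z=A_{\tau_n}z_n$. This is a prescribed scheme with $nq^2+1$ orbits, of total length at most $2q\tau_0+\tau_0\le T$.

We have $\omega(z_n,\tau_n)\le2q^{-(1-\delta)n}$, so Lemma 2(iii) gives
$$\|G(1)z-z\|\le4q^{-(1/2-\delta)n}\tau_0^{-1/2}.$$
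By maximality of $n$, either $(n+1)q^2\ge k$ or $q^{n+1}>\tau_0$. These cases give the two terms of the bound, with $\theta=q^{-(1/2-\delta)/q^2}$. □

**Corollary 1.** *For each fixed $k$, $\mathcal E(k,T)$ is of exact order $T^{-1/2}$ as $T\to\infty$. For each fixed $\beta\in(1/2,1)$, the least $k$ with $\mathcal E(k,T)\le T^{-\beta}$ is of exact order $\log T$ as $T\to\infty$.*

*Proof.* Combine Theorem 2 with Theorem 3, taking $\delta<1-\beta$ for the second assertion. □

Finally, we measure what is gained when the weights can be chosen from a list.

**Theorem 4.** *Let $k,N\ge1$ be integers and let $T\ge1$.*

*(i) For any $N$ prescribed schemes, each with at most $k$ orbits and time $T$, there is one normalized semigroup on $\ell^2$ for which all $N$ outputs have residual at least $18^{-k}/(2(k+2)\sqrt{NT})$.*

*(ii) Let $N\le\sqrt T$. Put $\tau=T/(2N)$, $y=A_{T/2}0$ and $z_l=A_\tau G(l\tau)y$ for $0\le l<N$. Each $z_l$ is the output of a prescribed scheme with two orbits and time $T$. For every normalized semigroup,*
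$$\frac1N\sum_{l=0}^{N-1}\|G(1)z_l-z_l\|^2\le\frac{160}{NT}.$$

*Proof.* (i) Take the $N$ semigroups given by Theorem 2, rescale each by $N^{-1/2}$, and form their direct sum. The schemes act componentwise.

(ii) Only the orbits of $0$ and $y$ are used, each up to time $T/2$. For $0\le\sigma\le\tau$ put $W_\sigma(u)=\|G(u+\sigma)y-G(u)y\|^2$. This is nonincreasing in $u$, and $W_\sigma(0)\le32\sigma/T$ by Lemma 2(iii).

Let $\Delta_l=V_\tau(G(l\tau)y)-V_\tau(G(l\tau+1)y)$. The windows $[l\tau,(l+1)\tau)$ are disjoint, so (3) gives
$$\sum_l\Delta_l\le\frac1{\tau^2}\int_0^\tau\!\!\int_0^\infty\big(W_\sigma(u)-W_\sigma(u+1)\big)du\,d\sigma\le\frac1{\tau^2}\int_0^\tau W_\sigma(0)\,d\sigma\le\frac{16}T .$$
By Lemma 2(i) and (ii),
$$\|G(1)z_l-z_l\|^2\le2\Delta_l+\frac{2W_\tau(0)}{\tau^2}\le2\Delta_l+\frac{128N}{T^2}.$$
Average over $l$ and use $N^2\le T$. □

*Remark 2.* With $N=\lfloor\sqrt T\rfloor$, two orbits and a random final window give expected residual $O(T^{-3/4})$. By Theorem 2, a prescribed scheme needs at least a constant multiple of $\log T$ orbits for the same guarantee.

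We have not determined the best base of the exponential in Theorems 2 and 3, and Theorem 3 does not cover $\delta=0$. The examples are infinite-dimensional and depend on the scheme.

## 4 Application

Consider (1) with
$$C=H,\quad F=0,\quad\psi=0,\quad g=0,\quad f=0,\quad S=I,\quad\mu=1,\quad x_1=0.$$
It becomes
$$y_n=(1-\alpha_n)(1-\gamma\lambda_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)A_{t_n}y_n .\tag{17}$$
Any error estimate valid for all the data of (1) must hold for (17).

The point $x_{k+1}$ is the output of a prescribed scheme with $k$ orbits and time $T=t_1+\dots+t_k$. By Theorem 2, no choice of parameters made in advance guarantees a residual $T^{-\beta}$ with fixed $\beta>1/2$ in $o(\log T)$ steps. This remains true if the means are replaced by arbitrary signed averages.

When $k$ is large compared with $\log T$, a network with two vertices gives a better bound for this particular scheme.

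**Proposition 1.** *Suppose that $\alpha_n\in(0,1]$ and $\beta_n,\gamma\lambda_n\in[0,1]$ for $n\le k$. Put $\alpha=\min_{n\le k}\alpha_n$, and suppose that $t^*=\max_{n\le k}t_n\ge1$. Then there is a normalized semigroup on $\ell^2$ for which (17) satisfies*
$$\|G(1)x_{k+1}-x_{k+1}\|\ge\frac{\alpha}{40\sqrt{t^*}} .$$

*Proof.* Write (17) in the form (2), with output $z=x_{k+1}$. The measures $m_{ij}$ are nonnegative. Their total mass over $i$ is at most $1-\alpha$ for $j\le k$, and at most $1$ for $j=k+1$.

By (9), each $\varphi_0(j,\cdot)$ is nondecreasing with values in $[0,1]$. For $j\le k$ it is at most $1-\alpha$ at negative times, so it takes no value in $(1-\alpha,1)$.

The function $P(s)=\varphi_0(k+1,-s)$ is nonincreasing, equals $1$ for $s\le0$, and is at most $1-\alpha$ for $s>t^*$. Choose $\ell\in[0,t^*]$ with $P\ge1-\alpha/2$ on $(-\infty,\ell)$ and $P\le1-\alpha/2$ on $(\ell,\infty)$. Put
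$$\Lambda(u)=\max\{0,\ \alpha/2-|u-1+\alpha/2|\}.$$
Take one leaf with delay $\ell$, and a root with delay $0$ and function
$$\Phi(x)=\int_0^\infty e^{-s}\Lambda(x(\ell+s))\,ds.$$
Since $\Lambda$ is $1$-Lipschitz, (6) holds. The leaf carries $\varphi_0$, so $\Phi$ vanishes along the first $k$ orbits. Hence the root component of $z$ is zero. Let
$$I_1=\int_\ell^{\ell+1}\big(P(s-1)-P(s)\big)ds,\qquad I_2=\int_\ell^{\ell+1}\Lambda(P(s))\,ds .$$
For $\ell<s<\ell+1$ we have $P(s)\le1-\alpha/2\le P(s-1)$, so $I_1+I_2\ge\alpha/2$.

The leaf component of $G(1)z-z$ has norm at least $e^{-1/2}I_1$. Along the orbit of $z$ we have $X_{\rm root}(t)\ge e^{-2}I_2$ for $0\le t\le1$, so the root component has norm at least $e^{-5/2}I_2$. Therefore
$$\|G(1)z-z\|\ge\frac{\alpha}{2(e^{1/2}+e^{5/2})}\ge\frac{\alpha}{28}.$$
The point with leaf component $1$ and root component $0$ is a common fixed point, of norm $\sqrt{\ell+1}\le\sqrt{2t^*}$. Rescale and use $28\sqrt2<40$. □

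The parameters suggested in [13, Remark 1] include $\alpha_n=n^{-1/4}$, $\lambda_n=1/(n+1)$ and $t_n=n$. For these, with $\gamma\le2$, the worst-case residual after $k$ steps is at least $k^{-3/4}/40$. By Lemma 2(iii), a single mean over the same total time has residual at most $4\sqrt2/k$, which is smaller for large $k$.

*Remark 3.* We have used only the form of (1), and not its convergence theorem [13, Theorem 2]. That theorem needs a stronger hypothesis on $\psi$ than the monotonicity stated there. Take $H=\mathbb C$, $G(u)=I$, $\psi x=\mathrm ix$, $r_n=1$, $\gamma\lambda_n<1$, $\beta_n<1$ and $x_1\ne0$, with the other data as above. Under the conditions of [13] we then have $x_{n+1}/x_n\to1-\mathrm i$, so $\{x_n\}$ is unbounded.

## References

[1] Arjevani Y., Shamir O. *On the iteration complexity of oblivious first-order optimization algorithms.* Proc. Mach. Learn. Res., 2016, **48**, 908–916.

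[2] Baillon J.-B., Brezis H. *Une remarque sur le comportement asymptotique des semigroupes non linéaires.* Houston J. Math., 1976, **2**, 5–7.

[3] Brezis H., Browder F. E. *Nonlinear ergodic theorems.* Bull. Amer. Math. Soc., 1976, **82**, 959–961.

[4] Browder F. E. *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces.* Arch. Rational Mech. Anal., 1967, **24**, 82–90.

[5] Contreras J. P., Cominetti R. *Optimal error bounds for non-expansive fixed-point iterations in normed spaces.* Math. Program., 2023, **199**, 343–374.

[6] Drori Y., Teboulle M. *Performance of first-order methods for smooth convex minimization: a novel approach.* Math. Program., 2014, **145**, 451–482.

[7] Fan K. *Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations.* Math. Z., 1957, **68**, 205–216.

[8] Freund A., Kohlenbach U. *R. E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces.* arXiv:2204.04100, 2022.

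[9] Hale J. K., Verduyn Lunel S. M. *Introduction to Functional Differential Equations.* Springer, New York, 1993.

[10] Halpern B. *Fixed points of nonexpanding maps.* Bull. Amer. Math. Soc., 1967, **73**, 957–961.

[11] Jang U., Ryu E. K. *Higher-order derivatives do not accelerate the computation of fixed points.* arXiv:2607.05947, 2026.

[12] Lieder F. *On the convergence rate of the Halpern-iteration.* Optim. Lett., 2021, **15**, 405–418.

[13] Okeke C. C., Mewomo O. T. *Regularized gradient-projection algorithm for solving one-parameter nonexpansive semigroup, constrained convex minimization and generalized equilibrium problems.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2018, No. 3(88), 32–56.

[14] Park J., Ryu E. K. *Exact optimal accelerated complexity for fixed-point iterations.* Proc. Mach. Learn. Res., 2022, **162**, 17420–17457.

[15] Shehu Y. *An iterative method for nonexpansive semigroups, variational inclusions and generalized equilibrium problems.* Math. Comput. Modelling, 2012, **55**, 1301–1314.

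[16] Shimizu T., Takahashi W. *Strong convergence to common fixed points of families of nonexpansive mappings.* J. Math. Anal. Appl., 1997, **211**, 71–83.
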